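# A SIMPLE PROOF OF LASSO RECOVERY FROM CODED FOURIER SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FFAST sensing system samples the spectrum of a signal on a few randomly delayed uniform grids. A theorem of Ong, Heckel, and Ramchandran states that LASSO stably recovers a signal of length $n$, with a uniformly random support of size $s$ and random signs, from $O(s\log^4 n)$ such measurements, provided that at least $\log^2 n$ random delays are used. We give a short and complete proof, with the delays understood to be independent and uniform. Aliasing splits the problem into bins, and in each bin a single pass of a damped Kaczmarz iteration produces the required dual certificates. The only tail bound we invoke is Markov's inequality, and no eigenvalue is estimated. Under the same assumptions on the support and the delays, the proof shows that $O(s\log^2 n)$ measurements suffice, and that the signs may be arbitrary as long as the signal is independent of the delays.

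***Index Terms***— Compressed sensing, Coded sampling, LASSO, FFAST, Kaczmarz method

## 1. INTRODUCTION

Many imaging devices observe a sparse object through its Fourier transform, and compressed sensing [1, 2] shows that a small random set of frequencies is enough to reconstruct it. The FFAST (Fast Fourier Aliasing-based Sparse Transform) system of Pawar and Ramchandran [3, 4] replaces this set by a union of shifted uniform grids. Ong, Heckel, and Ramchandran [5] observed that this choice speeds up iterative solvers for the LASSO [6]. Their main theorem guarantees that the LASSO remains accurate under such sampling.

The proof in [5] is given in outline. It combines a general recovery criterion [7, Thm. 4.33] with the randomness of the signs, Gershgorin's theorem, and the inequalities of Bernstein and Hoeffding. We are not aware of a later proof. Guarantees for related sampling models have been obtained from combinatorial moment estimates [1], from the golfing scheme [8, 9, 10], from matrix concentration with random signs [11], and from restricted isometry estimates, recently sharpened in [12].

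In this work, we prove the theorem of [5] from first principles. The argument has two parts. First, we approximate a given sparse vector by a combination of random Fourier rows, adding one row at a time with a step size that grows as the residual shrinks. A single one-step inequality controls the size of the coefficients, the error on the support, and the error off the support. Second, we apply the resulting estimate to each aliasing bin and add up the bins of one stage.

The first part builds on the golfing scheme of Gross [8] and Candès and Plan [9], from which we take the idea of improving an inexact certificate with fresh samples. The single-row update and its expected progress come from the randomized Kaczmarz method of Strohmer and Vershynin [13]. The bins are those of [3, 4], and a related block-diagonal view of $\ell_1$-minimization appears in [14]. Our contribution is the step size rule, its analysis, and the resulting proof.

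## 2. FFAST SENSING SYSTEM

Let $n\ge2$ and $W_n=e^{-\imath2\pi/n}$. Vectors in $\mathbb C^n$ are indexed by $\{0,\dots,n-1\}$, and $\mathbf h_{\mathcal J}$ denotes $\mathbf h$ with its entries outside the set $\mathcal J$ replaced by zero. Logarithms are natural.

The system has $T$ stages, whose subsampling factors $p_1,\dots,p_T$ are distinct, pairwise co-prime divisors of $n$. In particular $2^{T-1}\le n$, so that $T\le n$ and $T\le3\log n$. The stages share $D$ random delays $d_1,\dots,d_D$. Their distribution is not spelled out in [5]; we take "random" to mean independent and uniform on $\{0,\dots,n-1\}$.

Put $f_t=n/p_t$. The number of measurements is $m=D\sum_t f_t$, and the sensing matrix $\mathbf A\in\mathbb C^{m\times n}$ is obtained by stacking $\mathbf A_1,\dots,\mathbf A_T$, where

$$
[\mathbf A_t]_{(l,i),j}=\frac1{\sqrt m}W_n^{(lp_t+d_i)j},\qquad 0\le l<f_t,\quad 1\le i\le D .
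$$

Let $\mathbf B\in\mathbb C^{D\times n}$ have rows $\mathbf b_i^H/\sqrt D$, where $\mathbf b_i^H=(W_n^{d_ij})_{0\le j<n}$. The vectors $\mathbf b_i$ are independent, their entries have modulus one, and $\mathrm E[\mathbf b_i\mathbf b_i^H]=\mathbf I$.

The *bins* of stage $t$ are the residue classes $\mathcal J_0,\dots,\mathcal J_{f_t-1}$ modulo $f_t$. Since $W_n^{p_t}=W_{f_t}$,

$$
[\mathbf A_t\mathbf h]_{(l,i)}=\frac1{\sqrt m}\sum_{\nu=0}^{f_t-1}W_{f_t}^{l\nu}\,\mathbf b_i^H\mathbf h_{\mathcal J_\nu}.
$$

Parseval's identity in the index $l$ therefore gives

$$
\|\mathbf A\mathbf h\|_2^2=\sum_{t=1}^T w_t\sum_{\text{bins }\mathcal J\text{ of stage }t}\|\mathbf B\mathbf h_{\mathcal J}\|_2^2, \tag{1}
$$

where the weights $w_t=Df_t/m$ sum to one.

## 3. MAIN RESULTS

Given $\mathbf y=\mathbf A\mathbf x+\mathbf e$ with $\|\mathbf e\|_2\le\eta$, we treat both forms of the estimator used in [5], namely the penalized form

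$$
\hat{\mathbf x}\in\arg\min_{\tilde{\mathbf x}}\ \tfrac12\|\mathbf A\tilde{\mathbf x}-\mathbf y\|_2^2+\lambda\|\tilde{\mathbf x}\|_1 \tag{2}
$$

and the constrained form

$$
\hat{\mathbf x}\in\arg\min_{\tilde{\mathbf x}}\ \|\tilde{\mathbf x}\|_1\quad\text{subject to}\quad\|\mathbf A\tilde{\mathbf x}-\mathbf y\|_2\le\eta. \tag{3}
$$

In view of (1), we begin with a statement about $\mathbf B$. Throughout, $C=20000$.

**Proposition 1.** *Fix $\mathbf x\in\mathbb C^n$, supported on a set $\mathcal K$ of size $k\le D/(C\log n)$. With probability at least $1-n^{-6}$, every $\mathbf h\in\mathbb C^n$ satisfies*

$$
\|\mathbf h\|_2\le2\big(\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1\big)+14\sqrt k\,\|\mathbf B\mathbf h\|_2. \tag{4}
$$

The rate of $k\log n$ rows goes back to [1], and the moment method used there also extends to noisy measurements [15]. We do not claim this rate as new, and we use neither result. The form (4) is convenient because it can be summed over bins, which yields the recovery guarantee.

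**Theorem 1.** *Let $\mathcal S$ be a uniformly random set of $s\ge1$ indices, and let $\mathbf x\in\mathbb C^n$ be supported on $\mathcal S$, with $(\mathcal S,\mathbf x)$ independent of the delays. Let $\mathbf A$ be as in Section 2, with $D\ge\log^2n$ and*

$$
m\ge c_1\,sT\log n, \tag{5}
$$

*where $c_1$ is a numerical constant. Then, with probability at least $1-2n^{-4}$, the following holds for all $\eta\ge0$ and all $\mathbf e$ with $\|\mathbf e\|_2\le\eta$. Every solution of (3) obeys*

$$
\|\hat{\mathbf x}-\mathbf x\|_2\le40\,\eta\sqrt s .
$$

*If $\eta>0$, so does every solution of (2) with $\lambda=\eta/(10\sqrt s)$.*

For all $n\ge2$ we have $T\log n\le3\log^2n\le7\log^4n$. Hence (5) holds when $m\ge3c_1s\log^2n$, and in particular when $m\ge7c_1s\log^4n$. Theorem 1 thus contains [5, Thm. 1], with the same condition on $D$, the same probability, and adversarial noise. For $\eta=0$, it says that $\mathbf x$ is the only minimizer of (3).

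## 4. PROOF OF PROPOSITION 1

Write $N(\mathbf h)=\|\mathbf h_{\mathcal K}\|_2+\|\mathbf h_{\mathcal K^c}\|_1$. We deduce Proposition 1 from an estimate for one linear functional.

**Proposition 2.** *Fix a set $\mathcal K$ of size $k\ge1$ and a unit vector $\mathbf z$ supported on $\mathcal K$. With probability at least $1-4ne^{-D/(1728k)}$, every $\mathbf h\in\mathbb C^n$ satisfies*

$$
|\mathbf z^H\mathbf h|\le\sqrt{12}\,\|\mathbf B\mathbf h\|_2+\frac{N(\mathbf h)}{4\sqrt k}. \tag{6}
$$

Assume this for the moment. If $k=0$, then (4) reads $\|\mathbf h\|_2\le2\|\mathbf h\|_1$, so let $k\ge1$. Choose $\boldsymbol\sigma$ supported on $\mathcal K$ with $|\sigma_j|=1$ and $x_j=\sigma_j|x_j|$ for $j\in\mathcal K$. Apply Proposition 2 to $\boldsymbol\sigma/\sqrt k$ and to the $k$ standard basis vectors indexed by $\mathcal K$. Since $D/(1728k)\ge11\log n$, the total failure probability is at most $4n(k+1)n^{-11}\le8n^{-9}\le n^{-6}$.

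Suppose that all $k+1$ estimates hold, and put $M=\sqrt{12k}\,\|\mathbf B\mathbf h\|_2+N(\mathbf h)/4$. The first estimate gives $|\boldsymbol\sigma^H\mathbf h|\le M$. The others give $|h_j|\le M/\sqrt k$ for $j\in\mathcal K$, and so $\|\mathbf h_{\mathcal K}\|_2\le M$. Since $|x_j+h_j|\ge|x_j|+\operatorname{Re}(\bar\sigma_jh_j)$ for $j\in\mathcal K$,

$$
\|\mathbf h_{\mathcal K^c}\|_1\le\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1+M .
$$

Adding the last two bounds, we get

$$
N(\mathbf h)\le\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1+2\sqrt{12k}\,\|\mathbf B\mathbf h\|_2+\tfrac12N(\mathbf h).
$$

This proves (4), because $\|\mathbf h\|_2\le N(\mathbf h)$ and $4\sqrt{12}<14$.

We turn to Proposition 2. Let $L=D/(6k)$. Starting from $\mathbf r_0=\mathbf z$, and writing $R_i=\|\mathbf r_i\|_2$, define for $i=1,\dots,D$

$$
v_i=\frac{\mathbf b_i^H\mathbf r_{i-1}}{k\,(1+LR_{i-1})},\qquad \mathbf r_i=\mathbf r_{i-1}-v_i\,(\mathbf b_i)_{\mathcal K}. \tag{7}
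$$

This is a Kaczmarz step damped by the factor $1+LR_{i-1}$. Each $\mathbf r_i$ is supported on $\mathcal K$ and depends only on $d_1,\dots,d_i$.

The certificate is $\mathbf u=\sum_iv_i\mathbf b_i=\sqrt D\,\mathbf B^H\mathbf v$. By construction $\mathbf z=\mathbf u+\mathbf r_D-\mathbf u_{\mathcal K^c}$, and so

$$
|\mathbf z^H\mathbf h|\le\sqrt D\,\|\mathbf v\|_2\|\mathbf B\mathbf h\|_2+R_D\|\mathbf h_{\mathcal K}\|_2+\|\mathbf u_{\mathcal K^c}\|_\infty\|\mathbf h_{\mathcal K^c}\|_1 .
$$

We show below that, for every outcome of the delays,

$$
\|\mathbf v\|_2^2\le\frac2{kL}=\frac{12}D, \tag{8}
$$

that

$$
\mathrm P\Big[R_D>\frac1{4\sqrt k}\Big]\le4\sqrt k\,e^{-L}, \tag{9}
$$

and that, for each $\ell\notin\mathcal K$,

$$
\mathrm P\Big[|u_\ell|>\frac1{4\sqrt k}\Big]\le4e^{-L/288}. \tag{10}
$$

Together these give (6), except with probability at most $4(\sqrt k+n-k)e^{-L/288}\le4ne^{-D/(1728k)}$.

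### 4.1. Proof of inequality (8)

Fix $i$, and abbreviate $R=R_{i-1}$ and $\delta=R_{i-1}-R_i$. Since $\|(\mathbf b_i)_{\mathcal K}\|_2^2=k$ and $\mathbf b_i^H\mathbf r_{i-1}=k(1+LR)v_i$, expanding the square in (7) gives

$$
R_i^2=R^2-k(1+2LR)|v_i|^2 .
$$

Thus $\delta\ge0$, and we obtain the one-step inequality

$$
k(1+LR)|v_i|^2\le R^2-R_i^2\le2R\delta. \tag{11}
$$

It follows that $kL|v_i|^2\le2\delta$; when $R=0$, both sides vanish. The decrements $\delta$ add up to at most $R_0=1$, which proves (8).

### 4.2. Proof of inequality (9)

Consider the potential $\Phi_i=R_ie^{LR_i}$. Condition on $d_1,\dots,d_{i-1}$, and suppose that $R>0$. The variable

$$
Y=\frac{|\mathbf b_i^H\mathbf r_{i-1}|^2}{kR^2}=\frac{k(1+LR)^2|v_i|^2}{R^2}
$$

lies in $[0,1]$ by the Cauchy–Schwarz inequality. Its conditional mean is $1/k$, because $\mathrm E[\mathbf b_i\mathbf b_i^H]=\mathbf I$. By (11), $Y/2\le\delta/R+L\delta$. Therefore

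$$
\frac{\Phi_i}{\Phi_{i-1}}=\Big(1-\frac\delta R\Big)e^{-L\delta}\le e^{-Y/2}\le1-\frac Y3,
$$

where the last step uses convexity and $e^{-1/2}<2/3$.

The conditional mean of $\Phi_i$ is thus at most $e^{-1/(3k)}\Phi_{i-1}$. This also holds when $R=0$, since then $\Phi_i=0$. As $\Phi_0=e^L$,

$$
\mathrm E[R_D]\le\mathrm E[\Phi_D]\le e^{L-D/(3k)}=e^{-L},
$$

and Markov's inequality gives (9).

### 4.3. Proof of inequality (10)

Fix $\ell\notin\mathcal K$ and $\omega\in\{\pm1,\pm\imath\}$, and let

$$
X_i=\frac{L\sqrt k}{24}\operatorname{Re}\big(\omega\,v_i[\mathbf b_i]_\ell\big).
$$

Given $d_1,\dots,d_{i-1}$, the mean of $v_i\mathbf b_i$ is $\mathbf r_{i-1}/(k(1+LR_{i-1}))$, whose $\ell$-th entry is zero. Hence each $X_i$ has conditional mean zero, and $\mathrm E\prod_i(1+X_i)=1$.

By (7) and the Cauchy–Schwarz inequality, $|v_i|\le1/(L\sqrt k)$, so $|X_i|\le1/24$. By (8), $\sum_iX_i^2\le L/288$. We now use the calculus inequality $e^{a-a^2}\le1+a$ for $|a|\le1/2$, a device familiar from online learning [16]. It gives

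$$
\mathrm E\big[e^{\sum_iX_i}\big]\le e^{L/288}\,\mathrm E\prod_i(1+X_i)=e^{L/288}.
$$

By Markov's inequality, the event $\sum_iX_i>L/144$ has probability at most $e^{-L/288}$. This is the event $\operatorname{Re}(\omega u_\ell)>1/(6\sqrt k)$. If $|u_\ell|>1/(4\sqrt k)$, then it occurs for at least one of the four values of $\omega$, because $4\sqrt2<6$. This proves (10), and with it Propositions 2 and 1. □

## 5. PROOF OF THEOREM 1

Take $c_1=2Ce^{6C+1}$ and $k_0=D/(C\log n)$. Call stage $t$ *large* if $w_t\ge1/(2T)$. The large stages have total weight at least $1/2$.

Let $\mathcal J$ be a bin of a large stage $t$. Since $f_t\ge m/(2TD)$, condition (5) gives

$$
\frac{es}{k_0f_t}\le\frac{2eC\,sT\log n}{m}\le e^{-6C}.
$$

Let $q=\lfloor k_0\rfloor+1$, and list the elements of $\mathcal S$ in random order. The elements in any $q$ given positions all lie in $\mathcal J$ with probability at most $(|\mathcal J|/n)^q=f_t^{-q}$. Hence, using $D\ge\log^2n$ in the last step,

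$$
\mathrm P\big[|\mathcal S\cap\mathcal J|>k_0\big]\le\binom sq f_t^{-q}\le\Big(\frac{es}{k_0f_t}\Big)^q\le e^{-6Ck_0}\le n^{-6}. \tag{12}
$$

Condition on $(\mathcal S,\mathbf x)$. If $|\mathcal S\cap\mathcal J|\le k_0$, then Proposition 1 applies to $\mathbf x_{\mathcal J}$, and fails with probability at most $n^{-6}$. There are at most $Tn\le n^2$ bins in all. So, with probability at least $1-2n^{-4}$,

$$
\|\mathbf h_{\mathcal J}\|_2\le2\big(\|\mathbf x_{\mathcal J}+\mathbf h_{\mathcal J}\|_1-\|\mathbf x_{\mathcal J}\|_1\big)+14\sqrt{|\mathcal S\cap\mathcal J|}\,\|\mathbf B\mathbf h_{\mathcal J}\|_2 \tag{13}
$$

for all $\mathbf h\in\mathbb C^n$ and all bins of all large stages. The rest of the proof is deterministic.

Let $\mathbf h=\hat{\mathbf x}-\mathbf x$, $\rho=\|\mathbf A\mathbf h\|_2$, and $\Delta=\|\hat{\mathbf x}\|_1-\|\mathbf x\|_1$. By (1), some large stage satisfies $\sum_{\mathcal J}\|\mathbf B\mathbf h_{\mathcal J}\|_2^2\le2\rho^2$. We sum (13) over the bins of that stage and use the Cauchy–Schwarz inequality. Since $14\sqrt2<20$,

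$$
\|\mathbf h\|_2\le\sum_{\mathcal J}\|\mathbf h_{\mathcal J}\|_2\le2\Delta+20\sqrt s\,\rho. \tag{14}
$$

If $\hat{\mathbf x}$ solves (3), then $\Delta\le0$ and $\rho\le2\eta$, because $\mathbf x$ is feasible. So (14) gives $\|\mathbf h\|_2\le40\eta\sqrt s$.

If $\hat{\mathbf x}$ solves (2), then comparing its objective value with that of $\mathbf x$ gives

$$
\lambda\Delta\le\tfrac12\|\mathbf e\|_2^2-\tfrac12\|\mathbf A\mathbf h-\mathbf e\|_2^2\le\eta\rho-\tfrac12\rho^2 .
$$

With $\lambda=\eta/(10\sqrt s)$, inequality (14) yields

$$
\|\mathbf h\|_2\le20\sqrt s\,\Big(2\rho-\frac{\rho^2}{2\eta}\Big)\le40\,\eta\sqrt s . \qquad\square
$$

## 6. DISCUSSION

The outline in [5] rests on a spectral bound for $\mathbf A_{\mathcal S}^H\mathbf A_{\mathcal S}-\mathbf I$, where $\mathbf A_{\mathcal S}$ consists of the columns indexed by $\mathcal S$, and on a bound for the correlations between these columns and the others. Neither is needed above. This also avoids a step at which the outline would need a stronger tool. The theorem allows $T=1$ and $p_1=n$, in which case $m=D$ and the off-diagonal entries of $\mathbf A^H\mathbf A$ have mean modulus of order $m^{-1/2}$. For $s\ge2$, the Gershgorin radii then have mean of order $s/\sqrt m$, which is large when $m$ is of order $s\log^4n$ and $s\gg\log^4n$.

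The golfing proof in [9] divides the rows into batches of different sizes, discards unsuccessful batches, and establishes conditioning on the support separately by matrix concentration. The version in [10] accepts an extra logarithmic factor in order to simplify the proof [10, Rem. 3.5]. In (7), the damping replaces the batches and makes (8) hold for every outcome. Running the same recursion on the standard basis vectors replaces the conditioning estimate.

We have not optimized the constants. Our $c_1$ is very large because we keep the condition $D\ge\log^2n$ of [5] with leading constant one. If $D\ge6C\log^2n$, then $k_0\ge6\log n$, and the computation in (12) shows that $c_1=2e^2C$ is enough.
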